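# Accelerating gradient play with two learning rates: a past sign rule for monotone games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast simultaneous gradient play can approach a Nash equilibrium when only its learning rates may be changed. First, we observe that one rate per player fails in rock–paper–scissors, even when it is adaptive. Second, we give a policy in which each coordinate chooses between two positive rates by comparing the sign of its current step with the sign of a memory of its past. The ratio of the two rates can be arbitrarily close to one. Third, we prove that in every smooth monotone game on a compact convex subset of $\mathbb R^d$, the last of $N$ iterates has residual $O(\log^{11/2}(dN)/N)$. Up to the logarithm, this is optimal among deterministic first-order methods. For nonlinear problems, the best earlier guarantee we know of from learning rates alone was $O(1/\sqrt N)$. It concerned the best iterate in two-player zero-sum games and used negative rates.

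## 1 Introduction

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, and let $F:\mathcal X\to\mathbb R^d$ be monotone and Lipschitz. We look for a point with a small residual
$$
\operatorname{res}(x)=\min\{\|F(x)+\nu\|:\ \nu\in \mathcal N(x)\},
$$
where $\mathcal N(x)$ is the normal cone of $\mathcal X$ at $x$. When $F$ collects the cost gradients of the players of a game, the residual vanishes exactly at the Nash equilibria. The simplest procedure is gradient play,
$$
x_{n+1}=\operatorname*{arg\,min}_{x\in\mathcal X}\Big\{\langle F(x_n),x\rangle+\sum_{i=1}^d\frac{(x(i)-x_n(i))^2}{2\gamma_n(i)}\Big\},\tag{1}
$$
with learning rates $\gamma_n(i)>0$. In the interior of $\mathcal X$ it reads $x_{n+1}(i)=x_n(i)-\gamma_n(i)F_i(x_n)$. With a fixed rate it can fail to converge even in $2\times2$ games [20].

The usual remedies change the direction of the step. Extragradient and optimistic methods have a last-iterate residual of order $1/\sqrt N$, and this order is tight for them [5, 9, 10]. Anchoring to the starting point improves it to $1/N$ [6, 7, 21], which no deterministic first-order method can beat [17].

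A second line of work asks what the learning rates can do on their own. The "Win or Learn Fast" (WoLF) rule of Bowling and Veloso [4] switches between a slow and a fast rate. Its convergence was proved for two players with two actions each, infinitesimal steps and a known equilibrium. Several variants followed [1, 2, 3]. The closest to ours is that of Abdallah and Lesser [1], whose rates depend on the action and on the sign of the gradient. They support its convergence numerically.

The strongest result we know of in this line is due to Shugart and Altschuler [19]. Using periodically negative rates, they obtain optimal convergence on unconstrained bilinear, quadratic and strongly convex–concave problems. On general smooth convex–concave problems they obtain $O(1/\sqrt N)$ for the best iterate. They leave the last iterate and the constrained setting open, and they explain why their schedules do not extend to monotone operators.

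This leaves the following question. *Can learning rates alone make the last iterate of gradient play approach equilibrium in every smooth monotone game, and at the optimal speed?*

We show that they can, up to logarithmic factors. The starting point is the PAst Sign Search (PASS) algorithm of Mounjid and Lehalle [16], designed for single-agent reinforcement learning. In PASS each coordinate multiplies its current increment by a past one, and the sign of the product sets the rate applied to that same increment. Earlier sign rules are due to Kesten [15] and Jacobs [13]. We keep this test, lengthen its memory and reverse its outcome, so that agreement selects the slow rate.

The paper makes three contributions.

- We show that self-play with one adaptive rate per player cannot answer the question (Proposition 1).
- We construct a policy with $\gamma_n(i)\in\{\eta,(1+\delta)\eta\}$, for any $\delta\in(0,1/40]$. It uses one gradient per step and five stored numbers per coordinate. The players do not communicate.
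- We prove that it gives $\operatorname{res}(x_N)=O(\log^{11/2}(dN)/N)$ for a prescribed horizon $N$ (Theorem 1).

Section 2 relates the problem to games, and Section 3 treats one rate per player. Section 4 presents the policy and the main results. Section 5 gives examples. The main proofs are in the appendices.

## 2 Monotone games

Player $j\in\{1,\dots,J\}$ chooses $x^j$ in a convex set $\mathcal X^j$ and pays a cost that is convex and differentiable in $x^j$. We put $\mathcal X=\prod_j\mathcal X^j$. The $j$-th block of $F(x)$ is the gradient of player $j$'s cost with respect to $x^j$. All norms are Euclidean.

**Assumption 1 (Strategy set).** The set $\mathcal X$ is nonempty, compact and convex, with diameter at most $D$.

**Assumption 2 (Monotonicity and smoothness).** For all $x,y\in\mathcal X$,
$$
\langle F(x)-F(y),x-y\rangle\ge0,\qquad \|F(x)-F(y)\|\le L\|x-y\|.
$$

By convexity, the gains that the players could make by unilateral deviations from $x$ sum to at most
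$$
\max_{u\in\mathcal X}\langle F(x),x-u\rangle\le D\operatorname{res}(x).\tag{2}
$$
When $\mathcal X$ is a product, (1) splits into one problem per player. The proofs do not need this product structure.

## 3 One learning rate per player

In rock–paper–scissors the players choose $y$ and $z$ in the simplex of $\mathbb R^3$. They pay $y^\top Qz$ and $z^\top Qy$, where
$$
Q=\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix}.
$$
The only equilibrium is $y=z=o$, with $o=(1/3,1/3,1/3)$. Writing $\Pi$ for the projection on the simplex, gradient play with scalar rates is
$$
y_{n+1}=\Pi(y_n-\gamma_n^1Qz_n),\qquad z_{n+1}=\Pi(z_n-\gamma_n^2Qy_n).
$$

**Proposition 1.**

- *For any nonnegative rates, $|\langle y_n-o,z_n-o\rangle|$ does not decrease at a step that leaves both players in the relative interior.*
- *Suppose that $y_0=z_0$ and that both players compute a real rate from their own history by the same deterministic rule. Then $\|y_n-o\|\ge\min(\|y_0-o\|,1/\sqrt6)$ for all $n$.*

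The proof is in Appendix A. Separate nonnegative rates fixed in advance also fail, on the unconstrained problem $\min_y\max_z yz$, see [19]. We therefore use rates that are both coordinatewise and adaptive, as in PASS.

## 4 A policy for the learning rate

The policy has two levels. The inner level chooses between the two rates. The outer level fixes the time scales of the memory.

### 4.1 The inner level

Let $\beta=1/40$ and $\delta\in(0,\beta]$. For real $m$ and $t$, put
$$
\gamma(m,t)=\begin{cases}\eta&\text{if }mt>0,\\(1+\delta)\eta&\text{otherwise.}\end{cases}
$$
We write $a_\pm=\max(\pm a,0)$ and $\operatorname{sgn}0=0$. The parameters $\eta,c,\varepsilon,\rho,\lambda_n$ are given in Section 4.2.

**Algorithm 1 (Reversed PASS).** Start from any $x_0\in\mathcal X$, with $\bar x_0=x_0$, $a_0=e_0=0$ and $v_0^\pm(i)=\varepsilon$. For $n=0,\dots,N-1$, do the following. Steps 1 and 3 are applied to each coordinate separately.

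1. *Form the memory.* Set $q_n=\lambda_n(x_n-\bar x_n)$ and $m_n=q_n-P_n(a_n)-e_n$, where
$$
P_n(a)=a\Big(1+c\log\frac{6D}{v_n^{\pm}}+2c\log\frac{6D}{|a|+\varepsilon}\Big)\qquad\text{for }\pm a\ge0 .
$$

2. *Play.* Set
$$
x_{n+1}=\operatorname*{arg\,min}_{x\in\mathcal X}\Big\{\langle F(x_n),x\rangle+\sum_i\frac{(x(i)-x_n(i))^2}{2\gamma\big(m_n(i),\,x(i)-x_n(i)\big)}\Big\}.
$$
Put $\Delta_n=x_{n+1}-x_n$, $\ \gamma_n(i)=\gamma(m_n(i),\Delta_n(i))$ and $s_n(i)=\eta\Delta_n(i)/\gamma_n(i)$.

3. *Update.*
$$
\begin{aligned}
\bar x_{n+1}&=(1-\lambda_n)\bar x_n+\lambda_nx_n,\\
a_{n+1}&=(1-\lambda_n)a_n+\lambda_ns_n,\\
e_{n+1}&=(1-\lambda_n)e_n+c\,(a_{n+1}-a_n)-\beta c\lambda_n|s_n|\operatorname{sgn}e_n,\\
v_{n+1}^\pm&=\begin{cases}v_n^\pm\exp(\rho)&\text{if }(a_{n+1})_\pm+\varepsilon>v_n^\pm,\\ v_n^\pm\exp(-\rho)&\text{otherwise.}\end{cases}
\end{aligned}
$$

The objective in Step 2 is continuously differentiable and strongly convex. Its unique minimizer is characterized by
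$$
\langle \eta F(x_n)+s_n,\;u-x_{n+1}\rangle\ge0\qquad\text{for all }u\in\mathcal X.\tag{3}
$$
This is also the optimality condition of (1) for the rates $\gamma_n(i)$. Thus Algorithm 1 is exactly gradient play, and the memory acts only through the choice between two rates. In the interior $s_n=-\eta F(x_n)$, and coordinate $i$ is slow when $s_n(i)m_n(i)>0$.

The design can be explained informally. Along the flow $\dot x(i)=-\gamma(i)F_i(x)$, monotonicity implies that the energy $\sum_i\gamma(i)F_i^2$ can grow only when a rate grows. One should therefore raise a rate when $|F_i|$ is small and lower it when $|F_i|$ is large. In discrete time this argument loses too much at each step, so we apply it to the averaged step $a_n$ and the averaged velocity $q_n$. The sign test steers $q_n$ towards $P_n(a_n)+e_n$, and this target has three ingredients.

- The trackers $v_n^\pm$ damp slow oscillations.
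- The variable $e_n$ damps fast oscillations, which pays for the discretization error.
- The logarithm of $|a|+\varepsilon$ handles periods in which a coordinate has zero gradient and cannot be steered.

These devices have classical ancestors. Tracking a target by a binary choice is sigma–delta modulation [12], and the trackers are multiplicative adapters in the style of Jayant [14]. The recursion for $e_n$ imitates Reid's hysteretic damper [18]. Comparing a signal with its own moving average is a multiplier argument of Zames–Falb type [22]. For energy methods in continuous-time monotone games, see [8, 11].

### 4.2 The outer level

Let $A$ be a large absolute constant and $\ell=1+\log(dN)$. We take
$$
c=\frac{\delta}{20\ell},\qquad \varepsilon=\frac{D}{(dN)^2},\qquad K=\Big\lceil\frac A{c^2}\Big\rceil,\qquad \eta=\frac1{2KL},\qquad \rho=\frac{2A\ell}{cN},
$$
$$
\lambda_n=\big(N-n+(A/c)^3\big)^{-2/3},\qquad -1\le n\le N.
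$$
The averaging window $1/\lambda_n$ shrinks as the horizon approaches. This turns a bound on averages into a bound on the last iterate.

**Assumption 3 (Horizon).** We have $N\ge(4A^2\ell/c)^3$, that is, $N\ge(80A^2)^3\delta^{-3}\ell^6$.

### 4.3 Main results

From now on, $C$ and the constants implicit in $\lesssim$ are absolute and **do not depend on $A$**. Define
$$
w_0=2D^2,\qquad w_n=-\eta\langle F(x_n),\Delta_n\rangle\quad(n\ge1),
$$
$$
Y_n=\sum_{i,\pm}\big(a_n(i)_\pm-v_n^\pm(i)\big)^2,\qquad Z_n=\sum_i|e_n(i)s_n(i)|.
$$
Let $\Gamma_n\ge0$ be the covariance term constructed in Lemma 3. In each coordinate, let $\Psi_n(a)=\int_0^aP_n$. The energy $\Phi_n$ and its directly damped part $R_n$ are
$$
\begin{aligned}
\Phi_n&=\Gamma_n+\sum_i\Psi_n(a_n(i))+\frac c4\big(\|v_n^+\|^2+\|v_n^-\|^2\big)+\frac{\|e_n\|^2+\|m_n\|^2}{2c},\\
R_n&=\Gamma_n+Y_n+\frac{\|e_n\|^2+\|m_n\|^2}{c}.
\end{aligned}
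$$

**Proposition 2.** *Under Assumptions 1–3, for $A$ large enough and $0\le n<N$,*
$$
\begin{aligned}
&\Phi_{n+1}-\Phi_n+\frac{c\rho}8R_n+\frac{\lambda_n}{8c}\|e_n\|^2+\beta\lambda_nZ_n\\
&\qquad\le C\Big(\frac{\lambda_n^2}c\big(w_n+\|a_n\|^2\big)+\frac{c\rho}A\|a_n\|^2+c\rho^3D^2\Big).
\end{aligned}\tag{4}
$$

Appendix C contains the proof. Two further estimates turn (4) into a rate. Lemma 4 shows that the term $Z_n$ pays for the error $w_n$. Lemma 5 shows that the undamped part of the energy is a steady drift, which must be small because $\mathcal X$ is bounded.

**Theorem 1.** *There are absolute constants $A$ and $C_0$ such that, under Assumptions 1–3, for every $\delta\in(0,1/40]$ and every $x_0\in\mathcal X$, Algorithm 1 satisfies*
$$
\operatorname{res}(x_N)\le C_0\,\frac{\ell^{11/2}}{\delta^{9/2}}\,\frac{LD}{N},\qquad \ell=1+\log(dN).
$$

The proof is in Appendix D. Ouyang and Xu [17] show that every deterministic first-order method has a duality gap $\Omega(LD^2/N)$ after $N$ steps on some smooth convex–concave problem over Euclidean balls of dimension $O(N)$. By (2), for fixed $\delta$, Theorem 1 is therefore optimal up to its logarithmic factor.

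| Method | Change to gradient play | Problems | Guarantee |
|---|---|---|---|
| WoLF [4] | two positive rates, per player | $2\times2$ games | convergence in continuous time |
| Slingshot [19] | rates of both signs, per player | unconstrained convex–concave | $N^{-1/2}$, best iterate |
| Extragradient, optimism [5] | direction | monotone | $N^{-1/2}$, last iterate |
| Anchoring [6] | direction | monotone | $N^{-1}$, last iterate |
| Algorithm 1 | two positive rates, per coordinate | monotone, compact set | $N^{-1}\ell^{11/2}$, last iterate |

*Table 1: Guarantees for the residual after $N$ steps.*

**Remark 1.** The theorem assumes exact gradients and known values of $N$, $d$, $L$ and $D$. Its constants are large and have not been optimized. It shows what learning rates can achieve, and we claim no practical advantage over anchoring.

### 4.4 Extension

An unconstrained problem can be handled by adding a projection on a ball. Let $F$ be monotone and $L$-Lipschitz on $\mathbb R^d$, with a zero $x^*$ such that $\|x_0-x^*\|\le R$. Take for $\mathcal X$ the ball of centre $x_0$ and radius $2R$. For $x\in\mathcal X$ and $\nu\in\mathcal N(x)$,
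$$
R\|\nu\|\le\langle\nu,x-x^*\rangle\le\langle F(x)+\nu,x-x^*\rangle\le3R\,\|F(x)+\nu\|.
$$
Hence $\|F(x_N)\|\le4\operatorname{res}(x_N)$, and Theorem 1 applies with $D=4R$.

## 5 Some examples

**Matrix games.** Consider a zero-sum game with cost matrix $Q$ and $d$ actions in total. The assumptions hold with $D=2$ and $L=\|Q\|_{\rm op}$. For a given player, Step 2 becomes
$$
x_{n+1}(i)=\big(x_n(i)-\gamma_n(i)(F_i(x_n)-\mu)\big)_+,
$$
where $\mu$ makes the probabilities sum to one. For fixed $\delta$, the strategies played at time $N$ have duality gap $O(L\log^{11/2}(dN)/N)$. Two learning rates therefore suffice for any number of actions, including in the game of Proposition 1.

**Cournot competition.** Firm $j$ produces $x^j\in[0,1]$ at a smooth convex cost and sells at the price $\pi_0-\pi_1\sum_kx^k$, with $\pi_1\ge0$. The map $F$ is the vector of marginal costs plus an affine map with matrix $\pi_1(I+\mathbf 1\mathbf 1^\top)$. It is monotone, so Theorem 1 applies to any number of firms.

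## Appendix A. Proof of Proposition 1

Put $\tilde y_n=y_n-o$ and $\tilde z_n=z_n-o$. The matrix $Q$ is skew-symmetric, $Qo=0$, and $Q^\top Q=3I$ on $o^\perp$. The points being projected lie in the affine hull of the simplex. So if the new strategies are in the relative interior, the projections were inactive, and
$$
\langle\tilde y_{n+1},\tilde z_{n+1}\rangle=\langle\tilde y_n-\gamma_n^1Q\tilde z_n,\ \tilde z_n-\gamma_n^2Q\tilde y_n\rangle=(1+3\gamma_n^1\gamma_n^2)\langle\tilde y_n,\tilde z_n\rangle .
$$
This proves the first claim.

In the second case, induction gives $y_n=z_n$ and $\gamma_n^1=\gamma_n^2$. Each step then either does not decrease $\|\tilde y_n\|$ or ends on the relative boundary, which is at distance $1/\sqrt6$ from $o$. ∎

## Appendix B. Preliminary lemmas

Assumptions 1–3 are in force and $A$ is large enough. The definitions give
$$
\lambda_n\le\frac{c^2}{A^2},\qquad 1\le\frac{\lambda_{n+1}}{\lambda_n}\le1+\lambda_n^{3/2},\qquad\sum_{n=0}^{N-1}\lambda_n^2\le\frac{3c}A,\qquad\frac1N\le\rho\le\frac{\lambda_0}A.\tag{5}
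$$
The last inequality uses Assumption 3 and $\lambda_0\ge(2N)^{-2/3}$. We also introduce a fictitious index by setting $x_{-1}=x_0$, $s_{-1}=0$ and $w_{-1}=2D^2$.

**Lemma 1.** *For $n\ge0$,*
$$
\|s_n\|^2\le w_n\le2D^2,\qquad\|\Delta_n\|^2\le2w_n,\qquad\operatorname{res}(x_{n+1})\le2\|s_n\|/\eta .
$$
*For $j,k\ge-1$,*
$$
\langle s_j-s_k,x_j-x_k\rangle\le w_j+w_k.\tag{6}
$$

*Proof.* Each $\Delta_n(i)$ equals $s_n(i)$ or $(1+\delta)s_n(i)$. Hence $\|s_n\|\le\|\Delta_n\|\le D$, which gives the first two bounds for $n=0$.

For $n\ge1$, (3) with $u=x_n$ gives
$$
w_n\ge\langle s_n,\Delta_n\rangle\ge\max(\|s_n\|^2,\|\Delta_n\|^2/2).
$$
Inequality (3) at time $n-1$ with $u=x_{n+1}$, together with the Lipschitz bound, gives $w_n\le\langle s_{n-1},\Delta_n\rangle+\eta LD^2\le2D^2$.

By (3), $-F(x_n)-s_n/\eta\in\mathcal N(x_{n+1})$. So $\operatorname{res}(x_{n+1})\le L\|\Delta_n\|+\|s_n\|/\eta\le2\|s_n\|/\eta$.

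The left side of (6) is at most $2D^2$, so we may assume $j,k\ge1$. By (3) with $u=x_k$,
$$
\langle\eta F(x_j)+s_j,x_j-x_k\rangle\le-\langle\eta F(x_j)+s_j,\Delta_j\rangle\le w_j .
$$
Add the same inequality with $j$ and $k$ exchanged, and use monotonicity. ∎

**Lemma 2.** *In each coordinate $|a_n|\le D$, and the difference quotients of $P_n$ on $[-D,D]$ lie in $[1,1+\delta/2]$. For $|a|\le D$ and $0<\lambda<1$,*
$$
\big|P_n((1-\lambda)a)-(1-\lambda)P_n(a)-2c\lambda a\big|\le2c\,(\lambda^2|a|+\lambda\varepsilon).\tag{7}
$$

*Proof.* The number $a_n$ is an average of numbers in $[-D,D]$. A tracker rises only when it is below $D+\varepsilon\le2D$, and it falls only when it is at least $\varepsilon$. Thus $\varepsilon/2\le v_n^\pm\le4D$. The function $P_n$ is continuous, and for $0<\pm a\le D$,
$$
P_n'(a)=1+c\log\frac{6D}{v_n^\pm}+2c\Big(\log\frac{6D}{|a|+\varepsilon}-\frac{|a|}{|a|+\varepsilon}\Big).
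$$
This is at least $1$ and at most $1+3c\log(12D/\varepsilon)\le1+9c\ell\le1+\delta/2$.

For (7), assume $a>0$; the other sign is symmetric. With $b=(1-\lambda)a$,
$$
P_n(b)-(1-\lambda)P_n(a)=2cb\log\frac{a+\varepsilon}{b+\varepsilon},\qquad\frac{\lambda a}{a+\varepsilon}\le\log\frac{a+\varepsilon}{b+\varepsilon}\le\frac{\lambda a}{b+\varepsilon}.
$$
Therefore
$$
0\le\lambda a-b\log\frac{a+\varepsilon}{b+\varepsilon}\le\lambda a\,\frac{\lambda a+\varepsilon}{a+\varepsilon}\le\lambda^2a+\lambda\varepsilon.\qquad∎
$$

In particular $a^2/2\le\Psi_n(a)\le a^2$ on $[-D,D]$. We also have $\|v_n^+\|^2+\|v_n^-\|^2\le2\|a_n\|^2+2Y_n$. Hence
$$
\tfrac12\|a_n\|^2\le\Phi_n\lesssim\|a_n\|^2+R_n.\tag{8}
$$

**Lemma 3.** *There are numbers $\Gamma_n\ge0$, with $\Gamma_0\le D^2$, such that*
$$
\Gamma_{n+1}\le(1-\lambda_n/4)\Gamma_n-\langle a_{n+1}-a_n,q_n\rangle+2\lambda_n^2w_n.\tag{9}
$$

*Proof.* Let $\mathbb E_n$ denote the following average over the indices $j\in\{-1,\dots,n-1\}$. The average $\mathbb E_0$ puts all its mass on $-1$. The average $\mathbb E_{n+1}$ gives weight $1-\lambda_n$ to $\mathbb E_n$ and weight $\lambda_n$ to the index $n$. Then $a_n=\mathbb E_ns_j$ and $\bar x_n=\mathbb E_nx_j$. Put
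$$
G_n=\mathbb E_nw_j-\mathbb E_n\langle s_j-a_n,x_j-\bar x_n\rangle .
$$
Averaging (6) over two independent indices shows that $G_n\ge0$. The formula for the covariance of a mixture gives
$$
G_{n+1}=(1-\lambda_n)G_n+\lambda_nw_n-\lambda_n(1-\lambda_n)\langle s_n-a_n,x_n-\bar x_n\rangle .
$$
Define $\Gamma_n=\lambda_{n-1}G_n/(1-\lambda_{n-1})$. Since $G_0=2D^2$, we have $\Gamma_0\le D^2$. Moreover,
$$
\Gamma_{n+1}=\frac{\lambda_n}{\lambda_{n-1}}(1-\lambda_{n-1})\Gamma_n+\frac{\lambda_n^2w_n}{1-\lambda_n}-\langle a_{n+1}-a_n,q_n\rangle .
$$
By (5), the coefficient of $\Gamma_n$ is at most $1-\lambda_{n-1}/2\le1-\lambda_n/4$. ∎

## Appendix C. Proof of Proposition 2

In Steps (i)–(iii) we fix a coordinate. We drop the index $n$ and mark time $n+1$ by a prime. Put
$$
\alpha=a'-a=\lambda(s-a),\qquad E=\frac{\lambda^2}c\,(s^2+a^2+e^2+m^2).
$$
Note that $\alpha^2\lesssim E$.

**Step (i): the trackers.** Lemma 2 gives
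$$
\Psi_n(a')-\Psi_n(a)\le P_n(a)\alpha+\alpha^2.
$$
Write $(v^\pm)'=v^\pm\exp(\rho\sigma^\pm)$ with $\sigma^\pm\in\{-1,1\}$. Then
$$
\Psi_{n+1}(a')-\Psi_n(a')=-\frac{c\rho}2\sum_\pm\sigma^\pm(a'_\pm)^2 .
$$
Since $\exp(t)\le1+t+t^2$ for $|t|\le1$, the increment of $\frac c4(v^\pm)^2$ is at most $\frac{c\rho}2\sigma^\pm(v^\pm)^2+c\rho^2(v^\pm)^2$.

The product $\sigma^\pm(a'_\pm-v^\pm)$ is nonnegative unless $a'_\pm<v^\pm<a'_\pm+\varepsilon$. In that case $|(a'_\pm)^2-(v^\pm)^2|\le3D\varepsilon$. So in all cases
$$
\sigma^\pm\big((a'_\pm)^2-(v^\pm)^2\big)\ge(a'_\pm-v^\pm)^2-6D\varepsilon\ge\tfrac12(a_\pm-v^\pm)^2-\alpha^2-6D\varepsilon .
$$
Thus the increment of $\Psi_n(a_n)+\frac c4\sum_\pm(v_n^\pm)^2$ is at most
$$
P_n(a)\alpha-\frac{c\rho}4\sum_\pm(a_\pm-v^\pm)^2+C\Big(E+c\rho^2\sum_\pm(v^\pm)^2+c\rho D\varepsilon\Big).\tag{10}
$$

**Step (ii): the damper.** We have $e'-e=c\alpha-\lambda e-\beta c\lambda|s|\operatorname{sgn}e$. Expanding the square gives
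$$
\frac{(e')^2-e^2}{2c}\le e\alpha-\frac\lambda ce^2-\beta\lambda|es|+CE.\tag{11}
$$

**Step (iii): the sign test.** Since $x'-\bar x'=(1-\lambda)(x-\bar x)+\Delta$,
$$
q'=\frac{\lambda'}\lambda\big((1-\lambda)q+\lambda\Delta\big)=(1-\lambda)q+\lambda\Delta+r_1,\qquad|r_1|\le\lambda^{3/2}(|q|+|\Delta|).
$$
Next, $|P_{n+1}(a')-P_n(a')|=c\rho|a'|$. By Lemma 2, $P_n(a')=P_n((1-\lambda)a)+\lambda\kappa s$ for some $\kappa\in[1,1+\delta/2]$. Together with (7), this gives
$$
P_{n+1}(a')=(1-\lambda)P_n(a)+2c\lambda a+\lambda\kappa s+r_2,\qquad|r_2|\le c\rho|a'|+2c(\lambda^2|a|+\lambda\varepsilon).
$$
Subtract this identity and the recursion for $e$ from the identity for $q'$. With $r=r_1-r_2$, we obtain
$$
m'=(1-\lambda)m+c\alpha+\lambda\zeta+r,\qquad\zeta=\Delta-(\kappa+2c)s+\beta c|s|\operatorname{sgn}e.\tag{12}
$$
Since $3c\le\delta/2$, we can write $\zeta=\Delta-\tilde\kappa s$ with $\tilde\kappa\in[1,1+\delta]$. The rule sets $\Delta=s$ when $ms>0$, and $\Delta=(1+\delta)s$ otherwise. In both cases
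$$
m\zeta\le0,\qquad|\zeta|\le|s|.
$$

Using $|q|\le2|a|+|e|+|m|$, $\ |a'|\le|a|+\lambda|s|$ and $\rho\le\lambda/A$, we find
$$
|r|\lesssim\lambda^{3/2}(|s|+|a|+|e|+|m|)+c\rho|a|+c\lambda\varepsilon,
$$
and hence
$$
\frac{r^2}{c\lambda}\lesssim E+\frac{c\rho}Aa^2+c\lambda\varepsilon^2 .
$$
Also $mr\le\lambda m^2/2+r^2/(2\lambda)$ and $(m'-m)^2\lesssim cE+r^2$. Therefore (12) gives
$$
\frac{(m')^2-m^2}{2c}\le m\alpha-\frac\lambda{2c}m^2+C\Big(E+\frac{c\rho}Aa^2+c\lambda\varepsilon^2\Big).\tag{13}
$$

**Step (iv): summation.** Sum (10), (11) and (13) over the coordinates and add (9). Because $P_n(a)+e+m=q$, the terms linear in $\alpha$ cancel the inner product in (9). The error terms are bounded as follows.

- The part of $C\sum_iE$ involving $e$ and $m$ is at most $\frac{\lambda_n}{4c}(\|e_n\|^2+\|m_n\|^2)$, since $\lambda_n\le A^{-2}$. In the remaining part we use $\|s_n\|^2\le w_n$.
- The tracker error is at most $2Cc\rho^2(\|a_n\|^2+Y_n)$. Since $\rho\le1/A$, this is at most $\frac{c\rho}8Y_n+\frac{2Cc\rho}A\|a_n\|^2$.
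- The terms in $\varepsilon$ total at most $Cd(c\rho D\varepsilon+c\lambda_n\varepsilon^2)\lesssim c\rho^3D^2$, since $\rho\ge1/N$.

The remaining dissipation is at least
$$
\frac{\lambda_n}4\Big(\Gamma_n+\frac{\|e_n\|^2+\|m_n\|^2}c\Big)+\frac{c\rho}8Y_n+\beta\lambda_nZ_n .
$$
Since $\lambda_n\ge c\rho$, inequality (4) follows. ∎

## Appendix D. Proof of Theorem 1

Sums over $n$ run from $0$ to $N-1$ unless indicated otherwise.

### D.1 The discretization error

**Lemma 4.** *Let $(p_n)$ be positive weights with $p_j\le2p_k$ whenever $|j-k|\le K$. Then*
$$
\sum_np_nw_n\lesssim Kp_0D^2+\sum_np_nU_n,\qquad U_n=\frac{Z_n}{Kc\lambda_n}+\|a_n\|^2+\frac{\|e_n\|^2}{c^2}.
$$

*Proof.* Fix $1\le k<N$. Put $k'=\min(k+K,N)$ and
$$
I=\{k,\dots,k'-1\},\qquad W=\sum_{n\in I}w_n,\qquad \xi=x_{k'}-x_k.
$$

*Step 1: bounding $W$ by the displacement.* In each $w_n$, replace $F(x_n)$ by $F(x_{k-1})$ and bound the difference by the Lipschitz property. Then apply (3) at time $k-1$ with $u=x_{k'}$. With Lemma 1, this gives
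$$
W\le\langle s_{k-1},\xi\rangle+\eta L\sum_{k-1\le j<n<k'}\|\Delta_j\|\,\|\Delta_n\|\le\sqrt{w_{k-1}}\,\|\xi\|+\eta LK\,(W+w_{k-1}).
$$
Since $\eta LK=1/2$ and $K\ge16$,
$$
W\le2\sqrt{w_{k-1}}\,\|\xi\|+w_{k-1}\le\frac K8w_{k-1}+\frac{16}K\|\xi\|^2.\tag{14}
$$

*Step 2: bounding the displacement by the dissipation.* Fix a coordinate. Put $f_n=e_n/(c\lambda_n)$ and $\theta_n=\lambda_n/\lambda_{n+1}\in[1-\lambda_n,1]$. The recursion for $e_n$ becomes $f_{n+1}=f_n+u_n+g_n$, where
$$
u_n=\theta_n(s_n-\beta|s_n|\operatorname{sgn}e_n),\qquad g_n=-(1-\theta_n)f_n-\theta_n(a_n+e_n/c).
$$
We have $|u_n-s_n|\le2\beta|s_n|$ and $|g_n|\le|a_n|+2|e_n|/c$. Let $S=\sum_I|s_n|$ and $H=\sum_I|g_n|$. The sequence $\tilde f_j=f_k+\sum_{k\le n<j}u_n$ stays within $H$ of $f_j$ for $k\le j\le k'$.

The function $\varphi(y)=y|y|$ satisfies
$$
(y-z)^2\le2|\varphi(y)-\varphi(z)|,\qquad|\varphi(y+u)-\varphi(y)|\le2|yu|+u^2.
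$$
Telescoping $\varphi$ along $\tilde f$ and using $|u_n|\le2|s_n|$ gives
$$
\Big(\sum_Iu_n\Big)^2\le8\sum_I|f_ns_n|+8HS+8\sum_Is_n^2 .
$$
Since $\delta\le\beta$, we also have $|\xi-\sum_Iu_n|\le3\beta S$. Hence, in this coordinate,
$$
\xi^2\le20\beta^2S^2+16\sum_Is_n^2+16\sum_I|f_ns_n|+32\beta^{-2}H^2 .
$$
Apply the Cauchy–Schwarz inequality to $S$ and $H$, and sum over the coordinates. This yields
$$
\|\xi\|^2\le(20\beta^2K+16)W+CK\sum_IU_n .
$$
Insert this in (14). As $320\beta^2=1/5$ and $256/K\le1/4$, we obtain
$$
W\le\frac K4w_{k-1}+C\sum_IU_n.\tag{15}
$$

*Step 3: summing over windows.* Multiply (15) by $p_{k-1}$ and sum over $k$. Every index lies in at most $K$ windows, and every $n$ with $K\le n<N$ lies in exactly $K$. Therefore
$$
\frac K2\sum_{n\ge K}p_nw_n\le\frac K4\sum_np_nw_n+CK\sum_np_nU_n .
$$
Since $\sum_{n<K}p_nw_n\le4Kp_0D^2$, the lemma follows. ∎

### D.2 The drift

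**Lemma 5.** *Let $(\omega_n)$ be positive weights with $\omega_j\le2\omega_k$ whenever $|j-k|\le1/\rho$. Then*
$$
\sum_n\omega_n\Phi_n\lesssim\sum_n\omega_n(R_n+\rho^2D^2).
$$

*Proof.* Let $M=\lfloor\beta/\rho\rfloor$, so that $\beta/(2\rho)\le M\le N$. Let $I\subset\{0,\dots,N-1\}$ consist of $M$ consecutive indices. Write $\hat a$ and $\hat r$ for the root mean squares over $I$ of $\|a_n\|$ and $\sqrt{R_n}$. Put $y_n=v_n^+-v_n^-$, and let $\bar y$ be the mean of $y_n$ over $I$.

The definition of $R_n$ and Lemma 2 give
$$
\|a_n-y_n\|\le C\sqrt{R_n},\qquad\|q_n-y_n\|\le\beta\|a_n\|+C\sqrt{R_n}.
$$
We have $q_n=\bar x_{n+1}-\bar x_n$ and $\bar x_n\in\mathcal X$. So the mean of $q_n$ over $I$ has norm at most $D/M$, and
$$
\|\bar y\|\le D/M+\beta\hat a+C\hat r .
$$
On $I$ each tracker varies by a factor of at most $\exp(\beta)\le1+2\beta$. Hence, for $n\in I$,
$$
\|y_n-\bar y\|\le2\beta\|v_n^++v_n^-\|\le2\beta\|a_n\|+C\sqrt{R_n}.
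$$
Combining these bounds gives $\hat a\le D/M+3\beta\hat a+C\hat r$. Thus
$$
\sum_I\|a_n\|^2\lesssim\sum_I(R_n+\rho^2D^2).
$$
Cover $\{0,\dots,N-1\}$ by such intervals, using each index at most twice. The weights vary by a factor of at most $2$ on each interval, so (8) completes the proof. ∎

### D.3 Propagation to the last iterate

**Step (i): the weights.** Put
$$
\tau=\frac{c\rho}A=\frac{2\ell}N,\qquad\chi_n=\frac{\sqrt A\,\lambda_n^2}c .
$$
By (5), $\sum_n\chi_n\le3/\sqrt A$. Define
$$
\omega_{N-1}=1,\qquad\omega_{n-1}=(1-\tau+\chi_n)\,\omega_n\quad(0\le n<N),\qquad p_n=\frac{\omega_n\lambda_n^2}c .
$$
For $0\le k-j\le1/\rho$, the ratio $\omega_j/\omega_k$ lies in $[1-c/A,\ \exp(3/\sqrt A)]$. By (5), $K\le1/\rho$, and $\lambda_n^2$ changes over $K$ steps by a factor of at most $\exp(2Kc^3/A^3)\le\exp(4/A^2)$. So Lemmas 4 and 5 apply when $A$ is large.

We also have $\omega_n\le2\exp(-\tau(N-1-n))$. This gives
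$$
\omega_{-1}+\omega_0\lesssim\exp(-2\ell)\le\rho^2,\qquad\sum_n\omega_n\lesssim\frac1\tau .
$$
Finally, $\Phi_0\lesssim D^2$, and (5) gives $Kp_0\le\omega_0$.

**Step (ii): the weighted energy inequality.** Summation by parts gives
$$
\sum_n\omega_n(\Phi_{n+1}-\Phi_n)=\Phi_N-\omega_{-1}\Phi_0+\sum_n\omega_n(\chi_n-\tau)\Phi_n .
$$
Let
$$
\Sigma=\sum_n\omega_n\Big(\chi_n\Phi_n+\frac{c\rho}8R_n+\frac{\lambda_n}{8c}\|e_n\|^2+\beta\lambda_nZ_n\Big).
$$
Multiply (4) by $\omega_n$ and sum. Add $\sum_np_nw_n$ to both sides, and use $\Phi_N\ge0$ and $\|a_n\|^2\le2\Phi_n$. We obtain
$$
\Sigma+\sum_np_nw_n\lesssim A\rho^2D^2+\tau\sum_n\omega_n\Phi_n+\sum_np_n\big(w_n+\|a_n\|^2\big).\tag{16}
$$
By Lemma 5,
$$
\tau\sum_n\omega_n\Phi_n\lesssim\frac\Sigma A+\rho^2D^2 .
$$
By Lemma 4, together with $Kc^2\ge A$ and $\lambda_n\le c^2/A^2$,
$$
\begin{aligned}
\sum_np_n\big(w_n+\|a_n\|^2\big)&\lesssim\rho^2D^2+\sum_n\omega_n\Big(\frac{\lambda_nZ_n}A+\frac{\chi_n\Phi_n}{\sqrt A}+\frac{\lambda_n\|e_n\|^2}{cA^2}\Big)\\
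&\lesssim\rho^2D^2+\frac\Sigma{\sqrt A}.
\end{aligned}
$$
The implicit constants do not depend on $A$. We now fix $A$ so large that the multiples of $\Sigma$ on the right of (16) are absorbed by its left side. Keeping only the last term of $\sum_np_nw_n$, we get
$$
p_{N-1}w_{N-1}\lesssim A\rho^2D^2 .
$$

**Step (iii): conclusion.** Since $\lambda_{N-1}\ge c^2/(2A^2)$, we have $p_{N-1}\ge c^3/(4A^4)$. Hence
$$
\|s_{N-1}\|\le\sqrt{w_{N-1}}\lesssim A^{5/2}c^{-3/2}\rho D .
$$
Lemma 1 then gives
$$
\operatorname{res}(x_N)\le4KL\,\|s_{N-1}\|\lesssim\frac{A^{9/2}\,\ell}{c^{9/2}}\,\frac{LD}N .
$$
Substituting $c=\delta/(20\ell)$ proves the theorem. ∎
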